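# Recovering Cardinality in Normalized Graph Attention: A Sharp Threshold and Its Cost in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention in a Graph Neural Network (GNN) discards the size of each neighborhood, and the usual remedy is to put that size back explicitly. We ask when a deep network can recover it unaided, and how many layers this takes. We study attention weights that are divided by the $a$-th power of the receiver's normalizer and the $b$-th power of the sender's, for rational $a,b\in[0,1]$. This family contains softmax attention, sum aggregation and the graph convolutional network (GCN). We assume undirected graphs, skip connections, unrestricted width and exact arithmetic.

For $b>0$ we prove a sharp threshold. Let $\Delta$ bound the neighborhood size. If $a+b<1$, then $\Theta(\log\Delta)$ extra layers are necessary and sufficient to match the Weisfeiler–Lehman (WL) test. If $a+b>1$, no depth and no score function suffice. If $a+b=1$, the WL test is matched up to one unavoidable scale factor, and the extra depth is polynomial in $\Delta$ and independent of the number of nodes. With learned scores and $b=r/s<1$ in lowest terms, it is $\Delta^{1/s+o(1)}$. With constant scores and $b=1/s$, it is $\Theta(\Delta^{2/s})$. Under the GCN normalization, attention therefore lowers the worst-case extra depth from $\Theta(\Delta)$ to $\Delta^{1/2+o(1)}$.

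## 1 Introduction

A message-passing GNN is at most as discriminative as the 1-WL test, and it attains this bound when its layers are injective on multisets (Xu et al. 2019; Morris et al. 2019). Zhang and Xie (2019) showed that softmax attention is never injective. It gives the same output on a multiset and on $k$ copies of that multiset, whatever the score function. Their Cardinality Preserved Attention (CPA) models repair this by reinserting the cardinality in every layer.

That analysis concerns one aggregation step, and a network can know more than any one of its steps. In an undirected graph, each edge lies in two neighborhoods. A normalized weight may involve the sizes of both, so the normalized sums at different nodes constrain each other. Whether a normalization loses cardinality is thus a question about the whole network. If the cardinality can be recovered, we also want to know the cost in depth, and whether learned attention lowers it.

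We answer these questions for a two-parameter family of normalizations, with a rational exponent $a\in[0,1]$ at the receiver and $b\in[0,1]$ at the sender. We measure the *delay*: the worst-case number of layers beyond $L$ that are needed to match $L$ rounds of the WL test when neighborhoods have size at most $\Delta$. If $a+b=1$, no network can notice that all neighborhoods have been enlarged by the same factor, so there we compare with the WL test taken up to that factor. Layers have a skip connection, width is unrestricted, and arithmetic is exact.

| Normalization | Delay, constant scores | Delay, learned scores |
|---|---|---|
| $a<1,\ b=0$ (includes sum) | $0$ | $0$ |
| $a+b<1,\ b>0$ | $\Theta(\log\Delta)$ | $\Theta(\log\Delta)$ |
| $a+b=1$, $b=r/s\in(0,1)$ in lowest terms | $O(\Delta^{2/s})$, tight if $r=1$ | $\Delta^{1/s+o(1)}$ |
| in particular $a=b=1/2$ (GCN) | $\Theta(\Delta)$ | $\Delta^{1/2+o(1)}$ |
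| $a=0,\ b=1$ | $\Theta(\Delta^2)$ | $\Omega(\Delta)$ and $O(\Delta^2)$ |
| $a=1,\ b=0$ (softmax), or $a+b>1$ | $\infty$ | $\infty$ |

Our contributions are as follows:

- We determine exactly which of these normalizations allow cardinality to be recovered. The threshold is $a+b=1$, and softmax is the only point on it that loses more than a common scale.
- We show that recovery is local whenever it is possible. The delay depends on neither the number of nodes nor the number of WL rounds. Our depth lower bounds hold on unlabeled trees.
- We quantify the benefit of attention. Below the threshold it changes the delay by at most a constant factor. On the threshold, for $b=1/s$ with $s\ge2$, it halves the exponent of the delay. The original GAT score function achieves this, and no score function gives a smaller exponent.

## 2 Preliminaries

### 2.1 Notations

Graphs are finite, simple and undirected, with node labels from a fixed finite set. A graph is *unlabeled* if all its labels agree. Let $\tilde{\mathcal N}(i)$ consist of node $i$ and its neighbors. We call $d_i=|\tilde{\mathcal N}(i)|$ the *cardinality* of $i$, and also write it as $d(i)$. The class $\mathcal G_\Delta$ contains all graphs with $d_i\le\Delta$ for every $i$. Two nodes being compared may lie in different graphs, and we write $\rho(i,i')=d_i/d_{i'}$.

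The WL color $c_0(i)$ is the label of $i$, and

$$c_{t+1}(i)=\big(c_t(i),\ \{\!\{c_t(j):j\in\tilde{\mathcal N}(i)\}\!\}\big).$$

The *replication* $G[k]$ replaces every node of $G$ by a $k$-clique with the same label, and every edge by a complete bipartite graph. We write $k\cdot c_t(i)$ for the color of a copy of $i$ in $G[k]$. It is obtained from $c_t(i)$ by multiplying all multiplicities, at every level of nesting, by $k$.

The *scale-free WL test* separates $i$ and $i'$ in $L$ rounds unless $q\cdot c_L(i)=p\cdot c_L(i')$ for some positive integers $p,q$. For $L\ge1$, such an equality forces $p/q=\rho(i,i')$. So the scale-free test together with the single number $d_i$ is equivalent to the WL test.

### 2.2 Graph Neural Networks

Fix rational $a,b\in[0,1]$. Constants in asymptotic notation may depend on them. The initial embedding $h_i^0$ is the one-hot label of $i$.

**Model 1 (Learned).** Layer $l$ computes

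$$e_{ij}=Att^l(h_i^{l-1},h_j^{l-1}),\qquad R_i=\sum_{k\in\tilde{\mathcal N}(i)}\exp(e_{ik}),\qquad C_j=\sum_{k\in\tilde{\mathcal N}(j)}\exp(e_{kj}),$$

$$\alpha_{ij}=\frac{\exp(e_{ij})}{R_i^{\,a}\,C_j^{\,b}},\qquad h_i^l=f^l\Big(h_i^{l-1},\sum_{j\in\tilde{\mathcal N}(i)}\alpha_{ij}h_j^{l-1}\Big).$$

The functions $Att^l$ and $f^l$ and the embedding dimensions are arbitrary. The first argument of $f^l$ is the skip connection.

**Model 2 (Fixed).** All scores are zero, so $\alpha_{ij}$ equals

$$w_{ij}=d_i^{-a}d_j^{-b}.$$

The *Learned* model at $(1,0)$ is softmax attention. With scores $e_{ij}=\operatorname{LeakyReLU}(\mathbf a^\top[\mathbf Wh_i\,\|\,\mathbf Wh_j])$, which we call *GAT scores*, it is the aggregator of Veličković et al. (2018). The *Fixed* model is sum aggregation at $(0,0)$ and the GCN aggregator (Kipf and Welling 2017) at $(1/2,1/2)$. For $b=0$ and $a<1$, it is the *Scaled* CPA model with uniform attention and scaling function $d^{1-a}$.

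### 2.3 Related Works

Xu et al. (2019) and Zhang and Xie (2019) identified the loss of cardinality in mean and softmax aggregation. The cases with $b=0$ in our table are essentially theirs. Degree scalers (Corso et al. 2020) and mass-aware attention (Yu and Ha 2026) are other ways to keep this information within one layer. Schönherr and Lutz (2025) characterize mean aggregation logically. Dasoulas, Lutzeyer and Vazirgiannis (2021) treat normalization exponents as trainable parameters.

The closest work on GNNs is by Geerts, Mazowiecki and Pérez (2021). They show that networks using degrees are at most one round ahead of WL. They also show that the plain GCN cannot simulate WL, while a GCN with a separate self-loop weight can. Such a weight breaks the invariance under replication, and our models do not have one. Our Lemmas 1 and 2 adapt standard arguments from that work and from Morris et al. (2019).

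Equivalence up to a scalar appears in the work of Hladký, Hng and Limbach (2024) on graphon branching processes. Their result can be viewed as an infinite-depth graphon counterpart of the *Fixed* model at $(0,1)$.

In port-numbered distributed computing, the ability to count messages is worth $\Theta(\Delta)$ additional rounds (Hella et al. 2015; Lempiäinen 2016). Our notion of delay follows theirs, but our networks have no port numbers. To our knowledge, the threshold and the bounds on the delay for $b>0$ are new.

## 3 Recovery of Cardinality in Normalized GNNs

This section defines the delay and determines when it is finite. All proofs are in the appendices.

### 3.1 Discriminative Power of Normalized GNNs

The *reference test* is the WL test if $a+b\ne1$, and the scale-free WL test if $a+b=1$. It bounds what any network can do.

**Lemma 1.** *If a network with $L$ layers separates two nodes, then the reference test separates them in $2L$ rounds.*

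The **delay** $\delta_{\rm att}(\Delta)$ is the least integer $T\ge0$ with the following property. For every $L$, any two nodes of graphs in $\mathcal G_\Delta$ that the reference test separates in $L$ rounds are separated by some *Learned* network with $L+T$ layers. If there is no such $T$, the delay is $\infty$. We define $\delta_{\rm fix}(\Delta)$ in the same way for *Fixed* networks. Both delays are nondecreasing in $\Delta$, and $\delta_{\rm att}\le\delta_{\rm fix}$.

For a set $K$ of nodes, put

$$W_i(K)=\sum_{j\in\tilde{\mathcal N}(i)\cap K}w_{ij},\qquad P_i(K)=\frac{|\tilde{\mathcal N}(i)\cap K|}{d_i}.$$

We define two sequences of equivalence relations. Both $\sim_0$ and $\approx_0$ are equality of labels, and:

- $i\sim_{t+1}i'$ if $i\sim_t i'$ and $W_i(K)=W_{i'}(K)$ for every class $K$ of $\sim_t$.
- $i\approx_{t+1}i'$ if $i\approx_t i'$ and both $W_i(K)=W_{i'}(K)$ and $P_i(K)=P_{i'}(K)$ for every class $K$ of $\approx_t$.

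**Lemma 2.** *No Fixed network with at most $t$ layers separates nodes with $i\sim_t i'$. Conversely, for all $t$ and $\Delta$ there is a Fixed network with $t$ layers whose embeddings on $\mathcal G_\Delta$ are constant on each class of $\sim_t$ and linearly independent across classes. If $a>0$, a Learned network with GAT scores does the same for $\approx_t$. In both networks, each $f^l$ is an affine map followed by ReLU.*

Each upper bound below is therefore attained, for given $L$, by one network for all of $\mathcal G_\Delta$. By linear independence, a sum readout reveals the number of nodes in each class, so the upper bounds also apply to graph-level tasks. The width is the number of classes, which can be very large. For a given finite collection of graphs, their total number of nodes suffices.

### 3.2 The Threshold

**Q1.** *Which normalizations allow a deep network to reach the bound of Lemma 1?*

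**Q2.** *When the bound is reached, does the extra depth depend on the size of the graph?*

Theorem 1 settles Q1 and answers Q2 with *No*.

**Theorem 1.** *Let $a,b\in[0,1]$ be rational.*

1. *If $a<1$ and $b=0$, both delays are $0$.*
2. *If $a+b<1$ and $b>0$, both delays are $\Theta(\log\Delta)$.*
3. *If $a+b=1$ and $b>0$, both delays are $\Delta^{\Theta(1)}$, and are at most $\Delta^2$.*
4. *If $a+b>1$ or $(a,b)=(1,0)$, there is a connected, unlabeled, non-regular graph on which every network of every depth gives all nodes the same embedding. Both delays are infinite for large $\Delta$.*

### 3.3 Why Cardinality Can Be Recovered

We use the following consequence of a theorem of Besicovitch (1940). If positive reals have rational $s$-th powers and pairwise irrational ratios, then they are linearly independent over $\mathbb Q$.

Let $\equiv$ stand for either $\sim$ or $\approx$, and let $i\equiv_t i'$ with $t\ge1$. Divide $\tilde{\mathcal N}(i)$ into *cells* according to the $\equiv_{t-1}$ class of $j$ and the coset $w_{ij}\mathbb Q_{>0}$. Divide $\tilde{\mathcal N}(i')$ in the same way. By linear independence, the equalities $W_i(K)=W_{i'}(K)$ hold separately in each coset. So the cells of the two neighborhoods correspond one to one, and corresponding cells have equal total weight. We call a pair $(j,j')$ taken from corresponding cells a *$t$-successor* of $(i,i')$.

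**Lemma 3.** *If $i\equiv_t i'$ with $t\ge1$, then $\rho(i,i')^{1-a}$ is a weighted average of $\rho(j,j')^b$ over all $t$-successors $(j,j')$, with strictly positive weights.*

Suppose that a network has missed a difference in cardinality. Then a nearby difference must have compensated for it. Below the threshold, the compensating difference is larger by a constant factor on the logarithmic scale, so this can happen only $O(\log\Delta)$ times in a row. Above the threshold, two differences can compensate for each other forever. On the threshold, $\rho^b$ is a harmonic function on pairs of nodes.

Call $T\ge1$ *rigid* for $\equiv$ if, whenever $i\equiv_T i'$ in $\mathcal G_\Delta$, all $T$-successors of $(i,i')$ have ratio $\rho(i,i')$.

**Lemma 4.** *If $T$ is rigid and $i\equiv_{T+L}i'$ in $\mathcal G_\Delta$, then the reference test does not separate $i$ and $i'$ in $L$ rounds.*

## 4 The Effect of Attention on the Threshold

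On the line $a+b=1$, every network is invariant under replication, as softmax attention is. When $b>0$, Theorem 1 shows that learned and constant scores eventually separate the same nodes.

**Q3.** *Does learning the scores reduce the required depth, and does the choice of score function matter?*

**Theorem 2.** *Let $a+b=1$, with $b=r/s>0$ in lowest terms.*

1. *We have $\delta_{\rm fix}(\Delta)\le\Gamma_s\Delta^{2/s}$, where $\Gamma_s=\prod_{p<2^s,\ p\text{ prime}}2p^{-1/s}$.*
2. *If $r=1$, then $\delta_{\rm fix}(\Delta)=\Omega(\Delta^{2/s})$.*
3. *If $b<1$, then $\delta_{\rm att}(\Delta)\le\Delta^{1/s+O(1/\log\log\Delta)}$, and GAT scores attain this bound.*
4. *We have $\delta_{\rm att}(\Delta)=\Omega(\Delta^{1/s})$.*

For a *Fixed* network, an undetected change of scale forces a strictly increasing chain of *ratios* of cardinalities. There are $O(\Delta^{2/s})$ admissible ratios, and for $r=1$ the Farey sequence gives a chain of this order. Learned scores also reveal the distribution $P_i$. The numerators and denominators along the chain can then be made monotone separately, and each has only $\Delta^{1/s+o(1)}$ admissible values.

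Taking $s=2$, for which $\Gamma_2=4/\sqrt6<2$, gives the following.

**Corollary 1.** *Under the GCN normalization $a=b=1/2$, the delay is $\Theta(\Delta)$ with constant scores, and is at most $2\Delta$. With GAT scores it is $\Delta^{1/2+o(1)}$. With arbitrary score functions it is still $\Omega(\sqrt\Delta)$.*

## 5 Conclusion

Within the family we studied, softmax is an exceptional normalization. Moving any positive share of it from the receiver to the sender keeps the invariance under replication, and makes everything that WL sees recoverable except for one scale factor. The cost is an additive number of layers controlled by the maximum degree. Attention halves the exponent of this cost for $b=1/s$ with $s\ge2$.

Two exponents remain open: that of $\delta_{\rm fix}$ on the threshold when $r\ge2$, and that of $\delta_{\rm att}$ at $(0,1)$. Our results concern exact discriminative power, and the dependence on the denominator $s$ relies on exact arithmetic. We have not addressed bounded precision or whether training finds suitable weights.

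## Appendix A: Proof for Lemma 1

Suppose that $h_i^{l-1}$ is a function of $c_t(i)$. Then $R_i$ and $C_i$ are functions of $c_{t+1}(i)$. Hence $\alpha_{ij}h_j^{l-1}$ is a function of $c_{t+1}(i)$ and $c_{t+1}(j)$, and $h_i^l$ is a function of $c_{t+2}(i)$. By induction, $c_{2L}(i)$ determines $h_i^L$.

Now let $a+b=1$. We claim that the copies of $i$ in $G[k]$ have the same embedding as $i$. If this holds before a layer, replication multiplies $R_i$ and $C_j$ by $k$ and so divides $\alpha_{ij}$ by $k$. Each summand occurs $k$ times, so the claim holds after the layer. Therefore $q\cdot c_{2L}(i)=p\cdot c_{2L}(i')$ implies $h_i^L=h_{i'}^L$. ∎

## Appendix B: Proof for Lemma 2

Suppose that the embedding takes a constant value $h_K$ on each class $K$ of $\sim_t$. The next *Fixed* aggregate is $\sum_KW_i(K)h_K$, which is constant on the classes of $\sim_{t+1}$. This gives the first statement by induction.

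For the constructions, note that only finitely many classes occur in $\mathcal G_\Delta$ at each step. Assume inductively that the $h_K$ are linearly independent. The *Fixed* aggregate then determines the vector $W_i=(W_i(K))_K$.

In the *Learned* model, choose numbers $E_K>1$ and set $e_{ij}=\ln E_K$ for $j\in K$. These are GAT scores, since they are positive and are the values of a linear functional of $h_j$. We get $R_i=d_i\langle P_i,E\rangle$, and $C_j=d_jE_K$ for $j\in K$. The aggregate is

$$\langle P_i,E\rangle^{-a}\sum_KE_K^{1-b}\,W_i(K)\,h_K.$$

Suppose that two pairs $(W,P)$ give the same aggregate for all positive $E$. Taking $E=(1,\dots,1)$ shows that their vectors $W$ agree. Since $W\ne0$ and $a>0$, their vectors $P$ then agree too. By analyticity, two distinct pairs give the same aggregate only for a null set of $E$. There are finitely many pairs, so some $E$ with all entries above $1$ separates all of them.

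In either model, the input to $f^{t+1}$ is now constant on each new class and differs between classes. Choose a linear functional $y$ that takes distinct values $y_1<\dots<y_m$ on these inputs, and put $y_0=y_1-1$. The $m$ outputs $\operatorname{ReLU}(y-y_{k-1})$, evaluated on the $m$ classes, form a triangular matrix with positive diagonal. The new embeddings are thus linearly independent. ∎

## Appendix C: Proof for Lemma 3

For $j,j'$ in corresponding cells of total weight $M$, put $\pi(j,j')=w_{ij}w_{i'j'}/M>0$. The marginals of $\pi$ are $w_{ij}$ and $w_{i'j'}$. Summing over all successors gives

$$\sum\pi(j,j')\,d_j^b=\sum_{j\in\tilde{\mathcal N}(i)}d_i^{-a}=d_i^{1-a},\qquad \sum\pi(j,j')\,d_{j'}^b=d_{i'}^{1-a}.$$

Therefore

$$\rho(i,i')^{1-a}=\sum\frac{\pi(j,j')\,d_{j'}^b}{d_{i'}^{1-a}}\ \rho(j,j')^b,$$

and the coefficients are positive and sum to $1$. ∎

## Appendix D: Proof for Lemma 4

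Write $\lambda=\rho(i,i')=p/q$. Rigidity and Lemma 3 give $\lambda^{1-a}=\lambda^b$. Thus $\lambda^{a+b}=\lambda$, and $\lambda=1$ if $a+b\ne1$. It therefore suffices to prove $q\cdot c_L(i)=p\cdot c_L(i')$. We use induction on $L$. For $L=0$, the labels agree.

Let $i\equiv_{T+L+1}i'$, and let $A,A'$ be corresponding cells at this level. Every pair in $A\times A'$ is also a $T$-successor, so it has ratio $\lambda$. Hence the cardinality is constant on $A$ and on $A'$, and

$$w_{ij}=\lambda^{-(a+b)}w_{i'j'}=w_{i'j'}/\lambda\qquad(j\in A,\ j'\in A').$$

The two cells have equal weight, so $q|A|=p|A'|$.

By induction, $q\cdot c_L(j)=p\cdot c_L(j')$ for all $j\in A$ and $j'\in A'$, and also $q\cdot c_L(i)=p\cdot c_L(i')$. The two replicated neighborhoods thus have the same central color and the same multiset of colors. This is the claim for $L+1$. ∎

## Appendix E: Proof for Theorem 1

We first prove two lemmas. Call $\sum_{j\in\tilde{\mathcal N}(i)}w_{ij}$ the *row sum* of $i$.

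**Lemma 5.** *Suppose that in an unlabeled graph, every node within distance $t$ of $i$ has row sum $n^{1-a-b}$, for a positive integer $n$. Then no Learned network with at most $t/2$ layers separates $i$ from a node of the unlabeled clique $K_n$.*

*Proof.* We show that after $l$ layers, all nodes within distance $t-2l$ of $i$ have the embedding $h^l$ of the clique nodes. This holds for $l=0$.

Let $v$ be within distance $t-2l-2$ of $i$. All nodes within distance $2$ of $v$ have embedding $h^l$, so all scores that enter its next aggregate have one value $e$. The aggregate is $\exp((1-a-b)e)\,n^{1-a-b}h^l$, as it is in $K_n$. ∎

**Lemma 6.** *Let $r,X,Y$ be positive integers with $\sigma=(X/Y)^{1/r}\ge2$ and $Y\ge(\sigma+r+1)^{2r}$. Then $X$ is a sum of exactly $Y$ $r$-th powers of positive integers in $[\sigma-2,\sigma+r+1]$.*

*Proof.* Put $u=\lfloor\sigma\rfloor-1$, $\gamma_l=(u+l)^r-u^r$ and $\gamma=\gamma_{r+2}$. Then $Y\ge\gamma^2$. It suffices to write $Z=X-Yu^r$ as a sum of at most $Y$ numbers from $\gamma_1,\dots,\gamma_{r+2}$, since the remaining powers can have base $u$. From $u+1\le\sigma<u+2$ we get

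$$\gamma^2\le Y\le Z<Y\gamma_2\le Y(\gamma-1).$$

The numbers $\gamma_1,\dots,\gamma_r$ have no common prime factor $p$. Such a prime would divide the $r$-th finite difference of $l\mapsto\gamma_l$, which is $r!$, so $p\le r$. But then $u,\dots,u+r$ include a multiple and a non-multiple of $p$, whose $r$-th powers are not congruent modulo $p$.

So $\gamma_1,\dots,\gamma_r$ generate $\mathbb Z/\gamma\mathbb Z$, and $Z$ is congruent modulo $\gamma$ to a sum of fewer than $\gamma$ of them, with repetitions allowed. That sum is less than $\gamma^2\le Z$. The remainder consists of at most $Z/\gamma<Y-\gamma$ copies of $\gamma$. Fewer than $Y$ terms have been used. ∎

**(1)** The row sum $d_i^{1-a}$ determines $d_i$. Then $W_i(K)=d_i^{-a}|\tilde{\mathcal N}(i)\cap K|$ determines each multiplicity. So $\sim_t$ is equality of $c_t$, and Lemma 2 applies.

**(2) Upper bound.** Put $\kappa=(1-a)/b>1$. By Lemma 3, every pair $i\sim_t i'$ with $t\ge1$ has a successor with $|\ln\rho(j,j')|\ge\kappa|\ln\rho(i,i')|$. By induction,

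$$i\sim_t i'\quad\Longrightarrow\quad|\ln\rho(i,i')|\le\kappa^{-t}\ln\Delta.$$

Distinct cardinalities satisfy $|\ln\rho|>1/\Delta$. So any $T\ge1$ with $\kappa^{T-1}\ge\Delta\ln\Delta$ is rigid, because all pairs related by $\sim_{T-1}$ have ratio $1$. Lemmas 2 and 4 give $\delta_{\rm fix}=O(\log\Delta)$.

**(2) Lower bound.** Write $a=a_0/s$ and $b=r/s$ over a common denominator, so that $a_0+r<s$. Let $N$ be a large integer and put $D=N^{3r}$. We grow an unlabeled tree whose nodes have auxiliary integer *types*, starting from a root of type $N+1$.

A node $i$ of type $\tau\in[N/2,2N]$ will be given children so that

$$d_i=X:=D\tau^s,\qquad\sum_{j\in\tilde{\mathcal N}(i)}\tau_j^{-r}=Y:=DN^{s-a_0-r}\tau^{a_0}.\tag{E.1}$$

Here $Y$ is an integer and $Y\ge D$. If the neighbors of $i$ also have their prescribed cardinalities, the row sum of $i$ is

$$D^{-a-b}\tau^{-a_0}Y=(DN^s)^{1-a-b}.$$

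A *pack* of type $u$ is a set of $u^r$ nodes of type $u$. It contributes exactly $1$ to the sum in (E.1). We therefore need $Y$ packs of total size $X$. Reserve one pack of type $\tau$ to contain $i$, and one of the parent's type $\tau_*$ to contain the parent. At the root, take $\tau_*=\tau$. All other members of the packs will be new children.

Since $X/Y=(N(\tau/N)^\kappa)^r$, we have, uniformly for $\tau,\tau_*\in[N/2,2N]$,

$$\sigma:=\Big(\frac{X-\tau^r-\tau_*^r}{Y-2}\Big)^{1/r}=N(\tau/N)^\kappa+o(1)=\Theta(N).$$

For large $N$ we have $Y-2\ge(\sigma+r+1)^{2r}$. Lemma 6 supplies the remaining $Y-2$ packs, with types within $O(1)$ of $\sigma$.

Moreover, $|N(\tau/N)^\kappa-N|\le\kappa2^{\kappa-1}|\tau-N|$. Hence there is a constant $\Lambda\ge2$ such that types at depth $k$ satisfy $|\tau-N|\le\Lambda^k$. We can thus enforce (E.1) through depth $t+1=\lfloor\log_\Lambda(N/2)\rfloor$, leaving the nodes at depth $t+2$ as leaves.

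All cardinalities are at most $N^{3r}(2N)^s$, and all nodes through depth $t$ have the row sum of $K_{DN^s}$. The root has cardinality $D(N+1)^s$, so WL separates it from a node of this clique in one round. By Lemma 5, a network needs more than $t/2=\Omega(\log N)$ layers. Thus $\delta_{\rm att}=\Omega(\log\Delta)$.

**(3)** The polynomial bounds are parts 1 and 4 of Theorem 2. The bound $\Delta^2$ is shown in the proof of part 1.

**(4)** At $(1,0)$ every row sum is $1$, so by Lemma 5 all nodes of all unlabeled graphs get the same embedding. The scale-free test separates the center of a three-node path from an isolated node in two rounds, because only the former has a neighbor of different cardinality.

Now let $a+b>1$, so that $0\le1-a<b$. Put $\theta=2^s$, where $s$ is a common denominator of $a$ and $b$. We use two node classes $V_u$, for $u\in\{-1,1\}$, with cardinalities $D\theta^u$. The rational number $\theta^{-u(1-a)}$ lies strictly between the rational numbers $\theta^{-b}$ and $\theta^b$. So there are positive rationals $P_{uv}$ with

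$$\sum_vP_{uv}=1,\qquad\sum_vP_{uv}\theta^{-bv}=\theta^{-u(1-a)}.$$

Choose an integer $D$ so that all $x_{uv}=D\theta^uP_{uv}$ are integers of size at least $3$. Take $|V_u|=2Mx_{-u,u}$ with $M$ large. Place a connected $(x_{uu}-1)$-regular circulant graph on $V_u$. Join the two classes by a biregular bipartite graph in which nodes of $V_u$ have degree $x_{u,-u}$. This is possible because the edge counts on both sides agree and $M$ is large.

The graph is connected and non-regular, and every row sum is $D^{1-a-b}$. Lemma 5 applies for every $t$, so all nodes get the same embedding at every depth. WL separates $V_1$ from $V_{-1}$ in one round. ∎

## Appendix F: Proof for Theorem 2

For positive rationals, write $x\doteq y$ if $x/y$ is the $s$-th power of a rational. We call the classes of $\doteq$ *power classes*. Since $a+b=1$,

$$w_{ij}=\frac1{d_i}\Big(\frac{d_i}{d_j}\Big)^{r/s}.\tag{F.1}$$

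As $\gcd(r,s)=1$, the quotient $w_{ij}/w_{i'j'}$ is rational exactly when $\rho(j,j')\doteq\rho(i,i')$. So the $t$-successors of $(i,i')$ are exactly the pairs with

$$j\in\tilde{\mathcal N}(i),\qquad j'\in\tilde{\mathcal N}(i'),\qquad j\equiv_{t-1}j',\qquad\rho(j,j')\doteq\rho(i,i').\tag{F.2}$$

### (1) Upper bound for constant scores

Let $T$ be the largest number of distinct fractions $x/y$, with integers $1\le x,y\le\Delta$, in one power class. Clearly $T\le\Delta^2$. We show that $T$ is rigid for $\sim$.

Suppose that $i_0\sim_T i_0'$ has a $T$-successor $(i_1,i_1')$ with a different ratio. Write $\rho_k=\rho(i_k,i_k')$. Exchanging the two sides if necessary, assume $\rho_1>\rho_0$.

Suppose we have reached $i_k\sim_{T-k}i_k'$ with $1\le k<T$, as a successor of the previous pair and with $\rho_k>\rho_{k-1}$. The graphs are undirected, so by (F.2) the previous pair is itself a $(T-k)$-successor of $(i_k,i_k')$. Its ratio is less than $\rho_k$. By Lemma 3, with $1-a=b>0$, some other successor $(i_{k+1},i_{k+1}')$ has ratio greater than $\rho_k$.

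This produces $\rho_0<\dots<\rho_T$ in one power class, a contradiction. Lemmas 2 and 4 give $\delta_{\rm fix}\le T$.

It remains to bound $T$. Fix a power class, and let $S$ be the set of primes whose exponent in it is nonzero modulo $s$. If $x/y$ is a reduced fraction in the class, each $p\in S$ divides exactly one of $x$ and $y$. Once these choices are made, we have $x=n_1u^s$ and $y=n_2v^s$, where $n_1,n_2$ are determined and $n_1n_2\ge\prod_{p\in S}p$. The number of fractions is therefore at most

$$\Delta^{2/s}\prod_{p\in S}2p^{-1/s}\le\Gamma_s\Delta^{2/s}.$$

### (2) Lower bound for constant scores

Let $x_0/y_0<\dots<x_N/y_N$ be the Farey sequence of order $Q\ge3$, that is, the reduced fractions in $[0,1]$ with denominator at most $Q$. We use two classical facts (Hardy and Wright 2008, Chapters III and XVIII): $N=\Theta(Q^2)$, and $x_{k+1}y_k-x_ky_{k+1}=1$.

By the second fact, for $0<k<N$ the sum of $(x_{k-1},y_{k-1})$ and $(x_{k+1},y_{k+1})$ is parallel to the primitive vector $(x_k,y_k)$. It thus equals $m_k(x_k,y_k)$ for a positive integer $m_k$. Consequently both positive sequences $z=y$ and $z=x+y$ satisfy

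$$z_{k-1}+z_{k+1}=m_kz_k.$$

The sequence is symmetric about $1/2$. So $N=2H$ is even, $y_{H-1}=y_{H+1}$, $m_{H-1}=m_{H+1}$, and $x_{H-1}<x_{H+1}$.

For each choice of $z$, grow an unlabeled tree of depth $H$ from a root of type $H$. Give each node of type $k$ at depth less than $H$ children so that its closed neighborhood has exactly

$$z_k^{s-1}z_l\ \text{ nodes of type }l,\qquad l\in\{k-1,k,k+1\}.$$

Such a node has $0<k<N$. These positive counts leave room for the node itself and for its parent, since a parent of the same type can occur only if $z_k^s\ge2$. The cardinality of the node is $(m_k+1)z_k^s\le3(2Q)^s$.

At depth at most $H-2$, the total weight that a node of type $k$ gives to type $l$ is

$$\frac{z_k^{s-1}z_l}{\big((m_k+1)z_k^s\big)^{1-1/s}\big((m_l+1)z_l^s\big)^{1/s}}=(m_k+1)^{-a}(m_l+1)^{-b}.$$

This does not depend on $z$. By induction on $t$, any two nodes of equal type and depth at most $H-1-t$, in either tree, are related by $\sim_t$. By Lemma 2, a *Fixed* network needs at least $H$ layers to separate the roots.

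The quantity $d_i^{-2}\sum_{j\in\tilde{\mathcal N}(i)}d_j$ is determined by $c_2(i)$ and is invariant under replication. At the root it equals

$$\frac1{m_H+1}+\frac{m_{H+1}+1}{(m_H+1)^2}\left[\Big(\frac{z_{H-1}}{z_H}\Big)^{s+1}+\Big(\frac{z_{H+1}}{z_H}\Big)^{s+1}\right].$$

The two ratios in the bracket sum to $m_H$. They are equal for $z=y$ and unequal for $z=x+y$. By strict convexity, the quantity differs between the roots. So the scale-free test separates the roots in two rounds, and

$$\delta_{\rm fix}\big(3(2Q)^s\big)\ge H-2=\Omega(Q^2).$$

### (3) Upper bound for learned scores

Let $\omega$ be the largest number of distinct prime factors of a positive integer at most $\Delta$. Since $\omega!\le\Delta$, we have $\omega=O(\log\Delta/\log\log\Delta)$. Put

$$m=2\omega+1,\qquad V=\lfloor s^{2\omega}\Delta^{1/s}\rfloor,\qquad T=4V+2m.$$

We show that $T$ is rigid for $\approx$. Since $a>0$, Lemmas 2 and 4 then give the bound.

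*Step 1: an extremal pair.* Let $i\approx_t i'$ with $t\ge1$. Let $A$ and $A'$ be the nonempty intersections of one class of $\approx_{t-1}$ with the two neighborhoods. Dividing the equality for $W$ by the equality for $P$ and using (F.1), we get

$$\rho(i,i')^{-b}=\frac{\operatorname{mean}_{j\in A}d_j^{-b}}{\operatorname{mean}_{j'\in A'}d_{j'}^{-b}}.$$

Choose $v\in A$ of largest cardinality and $v'\in A'$ of smallest cardinality. Then $\rho(v,v')\ge\rho(i,i')$, with equality only if the cardinality is constant on both $A$ and $A'$. In particular, the inequality is strict if some pair in $A\times A'$ has ratio below $\rho(i,i')$.

*Step 2: a monotone chain.* Suppose that $T$ is not rigid. As in part 1, we obtain $i_0\approx_T i_0'$ and a successor $(i_1,i_1')$ with $\rho_1>\rho_0$.

For $k=1,\dots,4V-1$, apply Step 1 to $i_k\approx_{T-k}i_k'$ and to the class of $\approx_{T-k-1}$ that contains $i_{k-1}$ and $i_{k-1}'$. Call the extremal pair $(i_{k+1},i_{k+1}')$. Then

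$$\rho_{k+1}>\rho_k,\qquad d(i_{k+1})\ge d(i_{k-1}),\qquad d(i_{k+1}')\le d(i_{k-1}').$$

Both new nodes lie in the chosen class. As $T-4V=2m$, all the even-indexed nodes are related by $\approx_{2m}$.

The sequences $d(i_{2k})$ and $d(i_{2k}')$, for $0\le k\le2V$, are monotone. At each of the $2V$ steps at least one of them changes, because their ratio increases. We reach a contradiction by showing that each takes at most $V$ values. The argument is the same for both, so consider $d(i_{2k})$.

*Step 3: few power classes occur.* Put $\theta_k=d(i_{2k+2})/d(i_{2k})$ for $0\le k<2V$. Suppose that $v\approx_u i_0$ with $2\le u\le2m$. Then $v\approx_u i_{2k}$ for each $k$. Every cell has a nonempty corresponding cell, so we can use (F.2) twice to follow the walk $i_{2k},i_{2k+1},i_{2k+2}$ from $v$. This gives a node $\bar v$ with

$$\bar v\approx_{u-2}i_0,\qquad d(\bar v)\doteq d(v)\,\theta_k.$$

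Starting from $v=i_0$ and repeating, we conclude that for every set $J$ of at most $m$ indices,

$$d(i_0)\prod_{k\in J}\theta_k\ \doteq\ \text{some positive integer at most }\Delta.\tag{F.3}$$

Call a prime *active* if its exponent in some $\theta_k$ is nonzero modulo $s$. Suppose that there are at least $m$ active primes. Pick $m$ of them and a witnessing index for each, and let $J$ be a uniformly random subset of the set of these indices.

Each picked prime has a nonzero exponent modulo $s$ on the left of (F.3) with probability at least $1/2$, because adding or removing its witness changes that residue. Since $m/2>\omega$, some $J$ gives more than $\omega$ such primes. All of them divide the integer on the right of (F.3), contradicting the definition of $\omega$.

So there are at most $2\omega$ active primes, and the numbers $d(i_{2k})$ lie in at most $s^{2\omega}$ power classes. The integers in one power class have the form $nu^s$ with $n$ fixed, so at most $\Delta^{1/s}$ of them are at most $\Delta$. Hence $d(i_{2k})$ takes at most $V$ values, as required.

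### (4) Lower bound for learned scores

Let $l$ range over $\pm1,\dots,\pm r$. We first find an integer constant $D$ and, for all large integers $\tau$, positive integers $m_l(\tau)$ such that

$$\sum_lm_l(\tau)(\tau+l)^r=\tau^r\sum_lm_l(\tau)\le(D-1)\tau^s.\tag{F.4}$$

If $r=s=1$, take $m_{\pm1}=1$ and $D=3$.

Otherwise $r<s$. Try $m_l(\tau)=\eta\tau+\nu_l$ with $\nu_{-l}=-\nu_l$. The binomial theorem gives

$$\sum_lm_l(\tau)\big((\tau+l)^r-\tau^r\big)=2\sum_{\substack{1\le k\le r\\ k\text{ odd}}}\tau^{r-k}\left[\binom rk\sum_{l=1}^r\nu_l\,l^k+\eta\binom r{k+1}\sum_{l=1}^rl^{k+1}\right].$$

The matrix $(l^k)$, with odd $k\le r$ and $1\le l\le r$, has full row rank by the Vandermonde determinant in the numbers $l^2$. So for $\eta=1$ there are rational $\nu_l$ that make every bracket vanish. After clearing denominators, $\eta$ is a positive integer and the $\nu_l$ are integers. Then $m_l(\tau)>0$ for large $\tau$, and $\sum_lm_l(\tau)=2r\eta\tau$. As $r+1\le s$, (F.4) holds with $D=2r\eta+1$.

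Now grow an unlabeled tree from a root of large type $N$. A node of type $\tau$ gets cardinality $D\tau^s$. Its closed neighborhood contains $m_l(\tau)(\tau+l)^r$ nodes of type $\tau+l$ for each $l$, and its other nodes have type $\tau$. By (F.4) there are at least $\tau^s\ge2$ of the latter, so the counts leave room for the node and its parent. Enforce this through depth $t+1$, where $t=\lfloor N/(2r)\rfloor-2$. All types lie in $[N/2,3N/2]$, so all cardinalities are $O(N^s)$.

Consider a node $i$ of type $\tau$ at depth at most $t$. By (F.1), a node of type $\tau+l$ in its neighborhood has weight $\tau^r/(d_i(\tau+l)^r)$. The neighbors of type other than $\tau$ thus have total weight $\tau^r\sum_lm_l(\tau)/d_i$. By (F.4), this is their number divided by $d_i$. Each node of type $\tau$ has weight $1/d_i$. Hence the row sum of $i$ is $1$.

By Lemma 5, a *Learned* network needs more than $t/2=\Omega(N)$ layers to separate the root from a node of a clique. The scale-free test separates them in two rounds, because the root has a neighbor of different cardinality. Therefore $\delta_{\rm att}(\Delta)=\Omega(\Delta^{1/s})$. ∎
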